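# Nonconvex Variance Reduction in Fixed Dimension: Optimal in Dimension 21, Improvable in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding an $\epsilon$-stationary point of an average of $n$ smooth nonconvex functions when the dimension is fixed. Variance reduction needs $O(n\wedge\epsilon^{-2}+\epsilon^{-3}\wedge n^{1/2}\epsilon^{-2})$ gradient evaluations, and the known matching lower bounds use a dimension that grows with $n$ and $1/\epsilon$. We prove that this rate is optimal up to a constant factor already in dimension 21. The bound holds for all randomized algorithms, even when every component is smooth and the gradient noise is uniformly bounded. In the same dimension, the construction gives the $\Omega(\epsilon^{-4})$ bound that matches stochastic gradient descent and the $\Omega(\epsilon^{-(p+1)/p})$ bound for methods of order $p$. Some condition on the dimension is necessary: in the plane, the finite-sum complexity is $\tilde\Theta(n+n^{3/4}\epsilon^{-1})$, and it is attained by nesting reference points in space.

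## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$

where the $f_i$ are $L$-smooth and possibly nonconvex, and $F(0)-\inf F\le\Delta$. The goal is an *$\epsilon$-stationary point*, that is, a point with $\|\nabla F(x)\|\le\epsilon$. Let $\sigma^2$ bound the variance of the component gradients, and put

$$B=1\vee(n\wedge\sigma^2/\epsilon^2).$$

Gradient descent (GD) with full gradients or minibatches needs $O(BL\Delta/\epsilon^2)$ component gradients [11]. Zhou, Xu and Gu [21] reduced this to $\tilde O(B+\sqrt B\,L\Delta/\epsilon^2)$ with their nested variance reduction method SNVRG, and asked whether that rate is optimal. SPIDER [9] and PAGE [15] attain it without logarithms. Matching lower bounds are now known for finite sums [9, 20, 16] and for expectations [3].

These lower bounds hide each step of a long descent path in new coordinates, so their dimension tends to infinity as $\epsilon\to0$. They do not apply to a model with a given number of parameters that is trained on more data and to higher accuracy. In particular, they leave room for an algorithm of cost $C(d)\epsilon^{-2}$ in place of $\epsilon^{-3}$. Fixed dimension does help in convex optimization, through cutting planes. Peng, Tang and Jia [16] list lower bounds in fixed dimension as an open direction. This leads to the question:

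*Can the rate of variance reduction be improved when the dimension is a constant?*

We show that it cannot be improved in any dimension $d\ge21$, and that it can in the plane.

Adding noise to a hard noiseless function is not enough for the lower bound. In fixed dimension, a long descent path has to be carved into a surrounding landscape, and the resulting valley deepens as it goes. Steep walls are cheap to detect through noise, so an algorithm can follow the walls without measuring the slope of the valley.

We therefore place the valley inside $O(\log\log(1/\epsilon))$ nested levels of terraces. It is then shallow along a constant fraction of its length. Its deep parts are placed at random, so that the small chance of hitting one outweighs its squared depth.

### 1.1 Our Contributions

- We prove the lower bound $\Omega(B+\sqrt B\,L\Delta/\epsilon^2)$ in dimension 21, for all $n$ and $\sigma$, with no logarithmic loss. It holds under individual smoothness and uniformly bounded noise.
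- In the same dimension we prove $\Omega(BL\Delta/\epsilon^2)$ when only $F$ is smooth, and a corresponding bound for every order of smoothness. The algorithm may see all derivatives of the queried component.
- We determine the finite-sum complexity in the plane up to logarithms. It is $\tilde\Theta(n+n^{3/4}\sqrt{L\Delta}/\epsilon)$.

### 1.2 Additional Related Work

**Exact gradients in fixed dimension.** This subject goes back to Vavasis [17]; see also [6, 8, 14]. Our planar algorithm uses the parallel cuts of Hollender and Zampetakis [14], which refine the traps of Bubeck and Mikulincer [6]. The closest work to our lower bound is [22], which studies the optimality of GD in fixed dimension with exact values and gradients. Its hard functions are organized in successive rooms, and we borrow that picture and that word. We claim no novelty for the exponent in the noiseless first-order case, and we use no result of [22].

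**Local search.** Hidden random paths are due to Aldous [2], and a clock coordinate appears in Zhang [19]. Our information argument is a version, for noisy answers, of Aaronson's adversary method [1], which resamples the tail of the path. The planar lower bound uses a multiscale unpredictable walk in the style of [4, 12], as does [6].

**Finite sums.** Hiding a signal in a table of weakly biased signs with prescribed column sums is the device of [16]. Higher-order finite sums in unrestricted dimension are treated in [18]. Our planar estimator is a multilevel Monte Carlo method in the sense of Heinrich [13].

**Table 1.** Optimal complexities, with $L,L_p,\Delta,\sigma$ treated as constants.

| Setting | Complexity | Lower bound in growing dimension | This paper |
|---|---|---|---|
| Finite sum | $n+n^{1/2}\epsilon^{-2}$ | [9, 20, 16] | $d\ge21$ |
| Stochastic, smooth components | $\epsilon^{-3}$ | [3] (averaged smoothness) | $d\ge21$ |
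| Stochastic, only $F$ smooth | $\epsilon^{-4}$ | [3] | $d\ge21$ |
| Exact, order $p\ge2$ | $\epsilon^{-(p+1)/p}$ | [7] | $d\ge21$ |
| Finite sum in the plane | $n+n^{3/4}\epsilon^{-1}$, up to logarithms | not applicable | both bounds |

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $a\wedge b$ and $a\vee b$ for minimum and maximum, and $a_+=a\vee0$. In bounds, $c$ and $C$ are positive absolute constants that may change from line to line, and $c_p,C_p$ depend only on their subscript. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 2 Preliminaries

**Definition 2.1.** A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The sum (1.1) is *individually $L$-smooth* if every $f_i$ is $L$-smooth. It has *averaged $L$-Lipschitz gradient* if, for uniform $i$ and all $x,x'$,
$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2.$$

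Individual smoothness implies the averaged condition, which implies that $F$ is $L$-smooth.

**Definition 2.2.** The sum has *variance at most $\sigma^2$* if $\mathbb E_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2$ for all $x$. It has *noise at most $\sigma$* if $\|\nabla f_i(x)-\nabla F(x)\|\le\sigma$ for all $i$ and $x$. We allow $\sigma\in[0,\infty]$.

**Definition 2.3.** A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. The *gradient complexity* of a class is the least $Q$ for which some randomized algorithm makes at most $Q$ adaptive queries and, on every instance with $F(0)-\inf F\le\Delta$, outputs an $\epsilon$-stationary point with probability at least $2/3$.

An algorithm that draws random samples and evaluates each at one or more points is a special case, provided that every evaluation is counted.

For comparison, we recall two upper bounds, valid in every dimension when the variance is at most $\sigma^2$ and $\epsilon^2\le L\Delta$. The complexity is $O(B+\sqrt B\,L\Delta/\epsilon^2)$ under averaged $L$-Lipschitz gradient [9, 15], and $O(BL\Delta/\epsilon^2)$ when only $F$ is $L$-smooth [11].

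## 3 The Proposed Construction and Algorithm

**Rooms and layouts.** Write $x=(t,y)\in\mathbb R\times\mathbb R^m$, and call $t$ the time. A *room* with start $s$, end $\bar s$, center $o$ and size $R$ is the convex set

$$\rho=\{(t,y):\ \|y-o\|\le(t-s)\wedge2R,\ \ t\le\bar s\}.$$

It is a cylinder with a conical tip at $(s,o)$.

**Definition 3.1.** A *layout of duration $T$* consists of a finite rooted tree of rooms and a path $\gamma:\mathbb R\to\mathbb R^m$ that has a Lipschitz derivative and is constant on $[T,\infty)$. The root has $s=0$, $o=0$ and $\bar s=\infty$. Every other room $\rho$ starts later than its parent $\pi$. Put

$$T_\rho=(\bar s_\rho\wedge T)-s_\rho,\quad D_\rho=2(s_\rho-s_\pi),\quad w_\rho=\sqrt{2D_\rho},\quad r_\rho(x)=\operatorname{dist}(x,\rho),$$

with $D_\rho=w_\rho=\infty$ for the root. The *halo* of $\rho$ is $\rho^+=\{r_\rho<w_\rho\}$. We require the following, where (L1)–(L3) concern every room $\rho$.

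- **(L1)** $\gamma(t)=o$ for $s-w\le t\le s+2R$, and $\|\gamma(t)-o\|\le3R/2$ for $s\le t\le\bar s+w$.
- **(L2)** The halos of the children of $\rho$ are disjoint subsets of $\rho\cap\{t\le T\}$.
- **(L3)** $2R\le T_\rho\le R^2/12$.
- **(L4)** $\|\gamma'\|\le1$. For almost every $t$ with $\gamma''(t)\ne0$, some room $\rho$ has $s+2R\le t\le\bar s$ and $\|\gamma''(t)\|\le T_\rho^{-1/2}$.

The *landscape* $H$ of a layout is defined by

$$h(x)=4+2t+r_{\rm root}(x)^2-\sum_{\rho\ne\rm root}\frac{\big(D_\rho-r_\rho(x)^2/2\big)_+^2}{D_\rho},\qquad q(x)=\|y-\gamma(t)\|^2+(t-T)_+^2,$$

$$G=h-\frac{(h-q)_+^2}{h},\qquad H=G-t.\tag{3.1}$$

We call $\{q<h\}$ the *valley*. Along the path, $H=-t$ until time $T$. Inside a room, away from the valley and the halos of its children, $H=t+\text{const}$. Thus descent leads forward in time along the path and backward on the floors of the rooms.

**The nested random layout.** Let $m=20$ and $\beta=16/13$, and set

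$$R_k=2^{\lceil30\beta^k\rceil}\ (k\ge0),\qquad N_0=0,\qquad N_k=2R_{k+1}/R_k\ (k\ge1).$$

A room of level $k$ has size $R_k$, and its center $o$ is the position of the path at its start. Its time interval consists of $N_k+1$ *transits* of length $10R_k$, alternating with the intervals of $N_k$ children of level $k-1$. Rooms of level 0 are called *leaves*.

Each transit of this room has an independent *offset* $u$, uniform in the ball of radius $R_k$. During the transit the path does three things:

1. It rests for time $2R_k$.
2. It moves along a straight segment to $o+u$ in time $6R_k$, with profile $\alpha\mapsto3\alpha^2-2\alpha^3$ on $[0,1]$.
3. It rests for time $2R_k$.

The root has some level $K\ge1$ and may have any number $N\in\{1,\dots,N_K\}$ of children. Its last transit ends at $T$. We write $\omega$ for the collection of all offsets. All start and end times are deterministic.

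**Sign tables.** Let $0\le\lambda\le\sqrt n$, and let $v$ be a real function on a countable set $Z$. The *$\lambda$-table* of $v$ has independent columns $(a_i(z))_{i\le n}$, one for each $z\in Z$.

- If $|v(z)|\ge\lambda/2$, all entries equal $v(z)$.
- Otherwise let $k=\lfloor n(1+v(z)/\lambda)/2\rfloor$. The column is a uniformly random ordering of $k$ entries $\lambda$, of $n-1-k$ entries $-\lambda$, and of one *remainder* in $[-\lambda,\lambda]$ that makes the mean equal to $v(z)$.

In both cases,

$$\frac1n\sum_ia_i(z)=v(z),\qquad|a_i(z)-v(z)|\le2\lambda.\tag{3.2}$$

The hard components will be smooth approximations built from the rows of the table of $G$ on a lattice.

**The planar algorithm.** SNVRG nests its reference points along the trajectory. In the plane we nest them along line segments. The value at each new point is predicted from two coarser points, and only the correction is sampled.

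> **Algorithm 1: NestedLine.** Input: a segment of length at most $R$, accuracy $\eta$, failure probability $\xi$.
>
> 1. Let $K\ge1$ be the least integer with $L(R2^{-K})^2\le\eta$. Compute $\hat F=F$ exactly at both endpoints.
> 2. For $l=1,\dots,K$, and each of the $2^{l-1}$ equal subsegments $[x',x'']$ with midpoint $x$:
>    - Estimate the mean over $i$ of $f_i(x)-\frac12(f_i(x')+f_i(x''))$. Use the median of $\lceil8\ln(2^K/\xi)\rceil$ averages, each of $\lceil4K^2L^2(R2^{-l})^4/\eta^2\rceil$ independent samples. If this takes more than $n$ samples, compute the mean exactly.
>    - Set $\hat F(x)$ to $\frac12(\hat F(x')+\hat F(x''))$ plus this estimate.
> 3. Return the piecewise linear interpolant $\hat F$.

> **Algorithm 2: Planar nested variance reduction.**
>
> 1. Let $P$ be the square of side $8\Delta/\epsilon$ centered at $x=0$. Set $\zeta=\epsilon/3$ and $S=2\lceil\log_{3/2}(34L\Delta/\epsilon^2)\rceil$.
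> 2. Repeat $S$ times:
>    - Let $R$ be the length of a longest side of $P$. Take the two cuts perpendicular to that side which divide $P$ into thirds.
>    - Compute $F(x)$ exactly. Run Algorithm 1 on both cuts with $\eta=\epsilon R/(39S)$ and $\xi=1/(6S)$.
>    - Call a point $z$ on a cut *eligible* if $\hat F(z)+\eta+\zeta\|z-x\|\le F(x)$. If there is one, move $x$ to an eligible point of least $\hat F$.
>    - Remove from $P$ the outer third farther from $x$, and increase $\zeta$ by $\epsilon/(3S)$.
> 3. Return $x$.

## 4 Main Theory

### 4.1 Lower Bounds in Dimension 21

We begin with a normalized statement, from which the bounds follow by scaling.

**Lemma 4.1.** Let $n\ge1$, $0\le\lambda\le\sqrt n$ and $J^*\ge1$. There are random $C^\infty$ functions $\varphi_1,\dots,\varphi_n$ on $\mathbb R^{21}$, with average $\Phi$, such that:

1. $\Phi(0)-\inf\Phi\le CJ^*$.
2. $\|\nabla^k\Phi\|\le C_k$ for $k\ge2$, and $\|\nabla^k(\varphi_i-\Phi)\|\le C_k\lambda$ for $k\ge1$.
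3. Finding a point with $\|\nabla\Phi\|\le1/20$ with probability $2/3$ requires $c(1\vee\lambda^2)J^*$ queries, even if each query returns all derivatives of the component.

**Theorem 4.2.** Let $d\ge21$, $n\ge1$ and $\sigma\in[0,\infty]$, and consider sums with noise at most $\sigma$. In (a) and (b), assume $\epsilon^2\le L\Delta/2$.

**(a)** For individually $L$-smooth sums, the gradient complexity is at least
$$c\Big(B+\sqrt B\,\frac{L\Delta}{\epsilon^2}\Big).$$

**(b)** If only $F$ is required to be $L$-smooth, it is at least $cBL\Delta/\epsilon^2$.

**(c)** If instead every $f_i$ has an $L_p$-Lipschitz $p$-th derivative, where $p\ge2$, it is at least
$$c_p\Big(B+B^{1-\frac1{2p}}\,\frac{L_p^{1/p}\Delta}{\epsilon^{(p+1)/p}}\Big).$$

All three bounds hold for $C^\infty$ components, even if each query returns all derivatives.

**Remark 4.3.** Parts (a) and (b) match the upper bounds of Section 2 up to constants. For $\sigma=\infty$, part (a) reads $\Omega(n+\sqrt nL\Delta/\epsilon^2)$. For $n\ge\sigma^2/\epsilon^2$, parts (a) and (b) give $\Omega(L\Delta\sigma/\epsilon^3)$ and $\Omega(L\Delta\sigma^2/\epsilon^4)$. For $n=1$, part (c) matches the $O(\epsilon^{-(p+1)/p})$ rate of regularized Taylor methods [5]. Hence no factor $C(d)$, however large, buys a better exponent in all dimensions.

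**Remark 4.4.** For convex objectives, the cost of making the gradient small is the deterministic cost plus $\sigma^2/\epsilon^2$, up to logarithms [10]. Part (b) shows that for nonconvex objectives the two costs multiply, even in constant dimension.

### 4.2 The Complexity in the Plane

**Lemma 4.5.** Under averaged $L$-Lipschitz gradient, Algorithm 1 makes $\tilde O(n+n^{3/4}R\sqrt{L/\eta})$ queries. With probability at least $1-\xi$, it satisfies $|\hat F-F|\le\eta$ on the whole segment.

**Theorem 4.6.** Let $d=2$, $\sigma=\infty$ and $\epsilon^2\le L\Delta/2$. Under averaged $L$-Lipschitz gradient, Algorithm 2 finds an $\epsilon$-stationary point with probability at least $2/3$ within

$$\tilde O\Big(n+n^{3/4}\frac{\sqrt{L\Delta}}{\epsilon}\Big)$$

queries. Even for individually $L$-smooth sums, the gradient complexity is at least

$$c\Big(n+\frac{n^{3/4}\sqrt{L\Delta}}{\epsilon\,\log^2(L\Delta/\epsilon^2)}\Big).$$

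**Remark 4.7.** The second term is the geometric mean of $n$ and $\sqrt nL\Delta/\epsilon^2$. Up to logarithms, the number of passes over the data in the plane is the square root of the number needed in dimension 21.

## 5 Conclusions and Future Work

The rate obtained by nested variance reduction is optimal, apart from its logarithms, in every dimension $d\ge21$. In the plane, a spatial form of nesting attains a better rate, which is again optimal up to logarithms.

Our results do not determine the complexity for $3\le d\le20$, and we do not expect 21 to be the threshold. The constants in Theorem 4.2 are extremely small, so the theorem concerns rates and says little about moderate accuracies. We have also not treated gradient dominated objectives.

## References

[1] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

[2] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.

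[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[4] I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.

[5] E. Birgin, J. Gardenghi, J. Martínez, S. Santos, Ph. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 2017.

[6] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[7] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[8] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

[9] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

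[10] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

[11] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[12] O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, 1998.

[13] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[14] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

[15] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

[16] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

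[17] S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

[18] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202.

[19] S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 2009.

[20] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

[21] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

[22] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

## Appendix A. Proof of the Main Theoretical Results

### A.1 Proof of Lemma 4.1

We need three supporting lemmas. The first describes the landscape.

**Lemma A.1.** For every layout:

**(a)** $G$ is $C$-smooth, $0\le G\le h$, $H(0)=0$ and $H\ge-T-1$.

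**(b)** For every room $\rho$, we have $h\le3T_\rho$ on $\rho\cap\{t\le T\}$. Moreover, if $s_\rho+2R_\rho\le t\le\bar s_\rho$ and $q(x)<h(x)$, then $x\in\rho$ and $h(x)\le3T_\rho$.

**(c)** If $\|\nabla H(x)\|\le1/10$, then $\|y-\gamma(T)\|^2\le3T$.

The second is an adversary bound for sign tables.

**Lemma A.2.** Let a random parameter $\omega$ determine a function $v_\omega:Z\to\mathbb R$ and a set $\mathcal S(\omega)$ of solutions. For $j=1,\dots,J$, let $(\omega,\omega^j)$ be an exchangeable pair. Suppose there are deterministic numbers $A_j(z)\ge1$ and sets $E_j(\omega)\subseteq Z$ such that:

**(i)** If $v_\omega(z)\ne v_{\omega^j}(z)$, then both values lie in $[-A_j(z),A_j(z)]$, and $z\in E_j(\omega)\cup E_j(\omega^j)$.

**(ii)** For every $z$, almost surely, $\sum_jA_j(z)^2\,\mathbb P(z\in E_j(\omega^j)\mid\omega)\le\Gamma$.

**(iii)** For every $j$, $\mathbb P(\mathcal S(\omega)\cap\mathcal S(\omega^j)\ne\emptyset)\le1/100$.

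If an algorithm reads at most $Q$ entries of the $\lambda$-table of $v_\omega$ and outputs an element of $\mathcal S(\omega)$ with probability at least $2/3$, then
$$Q\ge\frac{(1\vee\lambda^2)J}{2500\,\Gamma}.$$

The third is the key property of the nested layout.

**Lemma A.3.** For every $J^*\ge1$, the root of the nested construction can be chosen so that the number $J$ of leaves lies in $[J^*/2,J^*]$ and $T\le CJ$. The construction is a layout. For any countable $Z\subset\mathbb R^{21}$, the hypotheses of Lemma A.2 hold with an absolute constant $\Gamma$ for
$$v_\omega=G_\omega|_Z,\qquad\mathcal S(\omega)=\{(t,y):\|y-\gamma_\omega(T)\|^2\le3T\}.$$

*Proof of Lemma 4.1.* Let $\kappa$ be the tensor-product hat function on $\mathbb R^{21}$, convolved with an even, compactly supported mollifier. For a function $a$ on $Z=\delta\mathbb Z^{21}$, put

$$\mathcal I[a](x)=\sum_{z\in Z}a(z)\,\kappa\big((x-z)/\delta\big).$$

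This operator reproduces affine functions, and only $O(1)$ terms are nonzero near any point. If $|a|\le b$ on those terms, then $\|\nabla^k\mathcal I[a](x)\|\le C_kb\delta^{-k}$ for all $k\ge0$.

Apply this to $G$ minus its first-order Taylor polynomial at $x$, for which $b\le C\delta^2$ by Lemma A.1(a). For a small absolute constant $\delta$, we get

$$|\mathcal I[G]-G|\le1,\qquad\|\nabla\mathcal I[G]-\nabla G\|\le1/20,\qquad\|\nabla^k\mathcal I[G]\|\le C_k\quad(k\ge2).$$

Let $(a_i)$ be the $\lambda$-table of $G_\omega$ on $Z$, and set $\varphi_i=\mathcal I[a_i]-t$. By (3.2), the average is $\Phi=\mathcal I[G]-t$, and claim 2 holds. The gap of $\Phi$ is at most $T+3$, which gives claim 1.

If $\|\nabla\Phi(x)\|\le1/20$, then $\|\nabla H(x)\|\le1/10$, so $x\in\mathcal S(\omega)$ by Lemma A.1(c). All derivatives of $\varphi_i$ at a point are determined by $O(1)$ table entries. Claim 3 follows from Lemmas A.2 and A.3. ∎

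### A.2 Proof of Theorem 4.2

It suffices to take $d=21$, since the functions may ignore further coordinates. An algorithm that succeeds on every instance also succeeds on a random one. Let $\lambda=c_0(\sqrt n\wedge\sigma/\epsilon)$ for a small absolute constant $c_0\le1/2$. Then $1\vee\lambda^2\ge c_0^2B$ and $1+\lambda\le2\sqrt B$.

**The term $B$.** Let $v=\pm2$ be a uniformly random sign times 2, let $(a_i)$ be its one-column table, and set

$$f_i(x)=\frac{\epsilon^2}{\Delta}\|x\|^2-\epsilon a_it.$$

The gap is $\Delta$, and the noise is at most $2\lambda\epsilon\le\sigma$. The Hessians are constant, with norm $2\epsilon^2/\Delta$, which is at most $L$ in (a) and (b). The two values of $v$ have disjoint sets of $\epsilon$-stationary points. Apply Lemma A.2 with $J=1$, the pair $(v,-v)$, $A_1=2$, $E_1=Z$ and $\Gamma=4$. It gives the lower bound $cB$. This argument works in every dimension.

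**The main term.** For a length $\ell>0$, take the functions of Lemma 4.1 and set

$$f_i(x)=20\epsilon\ell\,\varphi_i(x/\ell).$$

Then $x$ is $\epsilon$-stationary exactly when $\|\nabla\Phi(x/\ell)\|\le1/20$. The noise is at most $20C_1\lambda\epsilon\le\sigma$, and

$$\|\nabla^2F\|\le C\epsilon/\ell,\qquad\|\nabla^{p+1}f_i\|\le C_p\,\epsilon\sqrt B/\ell^p\quad(p\ge1).$$

The gap is at most $\Delta$ for $J^*=\Delta/(C\epsilon\ell)$. If $J^*\ge1$, Lemma 4.1 gives the lower bound $cB\Delta/(\epsilon\ell)$. If $J^*<1$, the same bound follows from the bound $cB$.

Finally, choose $\ell=C\epsilon\sqrt B/L$ for (a), $\ell=C\epsilon/L$ for (b), and $\ell=(C_p\epsilon\sqrt B/L_p)^{1/p}$ for (c). ∎

### A.3 Proof of Lemma 4.5

Consider a subsegment with midpoint $x$, unit direction $e$ and half-length $r\le R2^{-l}$. The sampled correction equals

$$-\frac12\int_0^r\langle\nabla f_i(x+se)-\nabla f_i(x-se),e\rangle\,ds.$$

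By Minkowski's inequality, its root mean square is at most $Lr^2/2$. By Chebyshev's inequality, each average has error at most $\eta/(2K)$ with probability at least $3/4$. By Hoeffding's inequality, the median has that accuracy with probability at least $1-\xi2^{-K}$.

So with probability at least $1-\xi$, all corrections have that accuracy. By induction, the error at a point of level $l$ is then at most $l\eta/(2K)\le\eta/2$. Linear interpolation adds at most $L(R2^{-K})^2/8\le\eta/8$.

For the cost, put $u_l=R2^{-l}\sqrt{L/\eta}$. Level $l$ uses $\tilde O(2^l(1+n\wedge u_l^4))$ queries. The claim follows from $n\wedge u_l^4\le n^{3/4}u_l$ and $2^K\le2+2R\sqrt{L/\eta}$. ∎

### A.4 Proof of Theorem 4.6

**Upper bound.** With probability at least $2/3$, all $2S$ calls of Algorithm 1 are accurate. On this event we maintain the invariant

$$x\in P,\qquad F(z)+\zeta\|z-x\|>F(x)\quad\text{for all }z\in\partial P.\tag{A.1}$$

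It holds initially because $\zeta\|z\|\ge4\Delta/3$ on $\partial P$.

Suppose a round replaces $x$ by $x'$, possibly $x'=x$. Then $F(x')+\zeta\|x'-x\|\le F(x)$. By the triangle inequality, (A.1) holds for $x'$ on the old boundary. We claim that every point $z$ on a cut satisfies

$$F(z)+\zeta\|z-x'\|\ge F(x')-2\eta.\tag{A.2}$$

If not, then

$$\hat F(z)+\eta+\zeta\|z-x\|<F(x')+\zeta\|x'-x\|\le F(x).$$

Thus $z$ is eligible, and so $x'$ was chosen among the eligible points. But $\hat F(z)<F(x')-\eta\le\hat F(x')$, which contradicts that choice.

The new side of $P$ is at distance at least $R/6$ from $x'$, and $\zeta$ increases by $13\eta/R$. Together with (A.2), this restores (A.1).

Every two rounds shrink both sides of $P$ by the factor $2/3$. At the end, $\operatorname{diam}P\le\epsilon/(3L)$ and $\zeta=2\epsilon/3$. By (A.1), a minimizer of $F+\zeta\|\cdot-x\|$ over $P$ is interior, so $\|\nabla F\|\le\zeta$ there. Smoothness gives $\|\nabla F(x)\|\le\epsilon$.

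By Lemma 4.5, a round costs $\tilde O(n+n^{3/4}\sqrt{LR/\epsilon})$ queries. Since $R\le8\Delta/\epsilon$, the upper bound follows.

**Lower bound: the walk.** Let $N=2^K$ be larger than a suitable absolute constant. Give each dyadic block of $\{0,\dots,N-1\}$ an independent uniform variable in $[-1,1]$, and let $\omega$ collect these variables. Let $X_0=0$, and let $X_{j+1}-X_j$ be the average of the $K+1$ variables whose blocks contain $j$. Put $Y_j=\lfloor X_j\rfloor$, so that $|Y_{j+1}-Y_j|\le1$.

Let $\omega^j$ resample the blocks contained in $\{j,\dots,N-1\}$. This preserves $Y_0,\dots,Y_j$. Any $s$ consecutive indices contain a dyadic block of length greater than $s/4$. Conditioning on all other variables therefore gives, for every integer $b$,

$$\mathbb P\big(Y_{j+s}(\omega^j)=b\mid\omega\big)\le2(K+1)/s.\tag{A.3}$$

**Lower bound: the functions.** Put
$$w=20N,\qquad R=wN,\qquad t_j=2R+w+4wj,\qquad T=t_N\le130N^2.$$
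The path stays at 0 until $t_0$. On $[t_j,t_{j+1}]$ it rests for time $w$, moves from $wY_j$ to $wY_{j+1}$ in time $2w$ with the profile of Section 3, and rests for time $w$.

We have $|\gamma|\le R$, $|\gamma'|\le1$, $|\gamma''|\le3/(2w)\le T^{-1/2}$ and $2R\le T\le R^2/12$. So this path and a single root room of size $R$ form a layout with $m=1$. Also $3T\le w^2$.

Let $Z$ be the set of integer triples $z=(j,b,b')$ with $0\le j<N$ and $|b-b'|\le1$. Let $v_\omega(z)$ be the indicator of $(Y_j,Y_{j+1})=(b,b')$. Define $q_z$ like $q$, using the path whose only move goes from $wb$ to $wb'$ in the $j$-th interval.

Fix a smooth step $\chi$ that is 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. Put
$$\chi_j(t)=\chi\big((t-t_j)/w\big)-\chi\big((t-t_{j+1})/w\big),$$
omitting the second term for $j=N-1$. With $g=4+2t$, define

$$\psi_z=\chi_j\,(g-q_z)_+^2/g,$$

extended by zero outside the support of $\chi_j$.

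If $v_\omega(z)=1$, then $q=q_z$ on the support of $\chi_j$. For $t\ge2R$, we have $h\ge g$, with equality in the valley by Lemma A.1(b). Where $\sum_j\chi_j\ne1$, the path is still at 0. Hence

$$H=H_0-\sum_{z\in Z}v_\omega(z)\psi_z$$

for a deterministic function $H_0$.

Where $\psi_z\ne0$, we have $t\ge2R$ and $(t-T)_+^2<g$. These imply $w^2/5\le g\le3T\le w^2$, and so $|y-wb|\le2w$. Thus the supports have bounded overlap. On this set, $g/w^2$, $q_z/w^2$ and $\chi_j$ have bounded derivatives up to order two in the variable $x/w$. Therefore $\psi_z$ is $C$-smooth.

Take the $\sqrt n$-table of $v_\omega$ and set $\varphi_i=H_0-\sum_za_i(z)\psi_z$. By (3.2), these functions average to $H$ and are $C\sqrt n$-smooth. Each query is determined by $O(1)$ entries.

**Lower bound: counting.** Apply Lemma A.2 to the indices $0\le j<N/2$, with

$$A_j=1,\qquad E_j(\omega)=\{(j',Y_{j'},Y_{j'+1}):j'\ge j\},\qquad\mathcal S(\omega)=\{|y-wY_N|\le w\}.$$

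Condition (i) is immediate. By (A.3), condition (ii) holds with $\Gamma\le CK^2$, and the probability in (iii) is at most $20(K+1)/N\le1/100$. By Lemma A.1(c), finding a point with $\|\nabla H\|\le1/10$ therefore takes $cnN/K^2$ queries.

Now set $f_i(x)=10\epsilon\ell\,\varphi_i(x/\ell)$ with $\ell=C\epsilon\sqrt n/L$. These functions are $L$-smooth, and the gap is at most $C\epsilon^2\sqrt nN^2/L$. So we may take $N$ of order $n^{-1/4}\sqrt{L\Delta}/\epsilon$, which gives the second term of the bound. The term $cn$ was proved in Section A.2. It also covers the case where this $N$ is below the required constant. ∎

## Appendix B. Proof of Key Lemma A.3

**Sizes.** Let $T_k$ and $J_k$ be the duration and the number of leaves of a full room of level $k$. Then $T_0=10R_0$ and $J_k=2^kR_{k+1}/R_1$. For $k\ge1$,

$$\frac{T_k}{J_k}=\frac{T_{k-1}}{J_{k-1}}+\frac{10(N_k+1)R_k}{N_kJ_{k-1}}\le\frac{T_{k-1}}{J_{k-1}}+\frac{20R_1}{2^{k-1}}.$$

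Hence

$$J_k\le T_k\le50R_1J_k=50\cdot2^kR_{k+1}.\tag{B.1}$$

For $k\ge1$, this gives $\log_2(4T_k)\le9+k+30\beta^{k+1}\le60\beta^{k-1}$, because $30(2-\beta^2)\beta^{k-1}\ge14+3(k-1)$. Therefore

$$2\sqrt{T_k}\le R_{k-1}\le R_k/3.\tag{B.2}$$

Choose $K$ with $J_{K-1}\le J^*<J_K$, and give the root $N=\lfloor J^*/J_{K-1}\rfloor$ children. Then $J\in[J^*/2,J^*]$ and $T\le T_K$. The computation above also gives $T\le50R_1J$.

**The layout conditions.** Consider a room of level $k$. By induction and (B.2), the path stays within $3R_k/2$ of its center during its interval.

A child has $w\le2\sqrt{T_k}\le R_{k-1}$. Its halo therefore extends in time only into the resting periods of the two adjacent transits. Transversally, the halo lies within $3R_{k-1}\le R_k$ of the child's center. This proves (L1) and (L2).

Condition (L3) follows from (B.2), or from $T_0=10R_0$ for a leaf. A move has length at most $3R_k$ and duration $6R_k$. Its speed is thus at most $3/4$ and its acceleration at most $1/(2R_k)$, which gives (L4).

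**Resampling.** The transits of all levels tile $[0,T]$. For a leaf $j$ with start $s_j$, let $\omega^j$ keep the offsets of the transits that end by time $s_j$ and resample the others. Call the resampled offsets *fresh*. The pair $(\omega,\omega^j)$ is exchangeable.

The two paths agree up to time $s_j$, and so do all rooms that start by then. The halos of later rooms lie in $\{t>s_j\}$. So $G_\omega(z)=G_{\omega^j}(z)$ for $z=(t,y)$ with $t\le s_j$. For such $z$, set $A_j(z)=1$ and exclude $z$ from $E_j$.

For $t>s_j$, let $\rho$ be the lowest ancestor of $j$, possibly $j$ itself, with $t\le\bar s_\rho$. Its level $k$ depends only on $j$ and $t$, and it is the same room in both layouts. Call a child of $\rho$ *late* if it starts after $s_j$. Set $A_j(z)=3T_k$, and put $z$ in $E_j(\omega)$ if, in the layout $\omega$,

$$\|y-\gamma(t)\|^2\le3T_k\quad\text{or}\quad z\text{ lies in the halo of a late child of }\rho.\tag{B.3}$$

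**Condition (i).** Suppose that $G_\omega(z)\ne G_{\omega^j}(z)$.

If $z$ lies in the halo of a late child in one of the layouts, then $z\in\rho\cap\{t\le T\}$. Both values lie in $[0,3T_k]$ by Lemma A.1, as required.

Otherwise $h(z)$ is the same in both layouts. To see this, consider any room that starts after $s_j$. There are three cases.

- It comes after $\rho$. Then its halo begins after $\bar s_\rho\ge t$.
- It is a proper descendant of the child of $\rho$ that contains $j$. Then its halo lies inside that child, which ends before $t$.
- It is a late child or a descendant of one. Then its halo misses $z$ by assumption.

Since $h(z)$ agrees and $G(z)$ does not, the paths differ at time $t$, and $q(z)<h(z)$ in one layout. By (L1), the first fact forces $t>s_\rho+2R_k$. Lemma A.1(b) now gives $q(z)<h(z)\le3T_k$ in that layout. So $z$ satisfies (B.3) there, and both values of $G(z)$ lie in $[0,3T_k]$.

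**Condition (ii).** Fix $z$. At most one leaf has $k=0$, and it contributes at most $9T_0^2$. The leaves with a given $k\ge1$ all lie in one room of level $k$, so there are at most $J_k\le T_k$ of them. Fix such a leaf $j$ and condition on $\omega$.

At most one late child has a halo that meets time $t$. Its center is $o_\rho$ plus a fresh offset of radius $R_k$. So this halo contains $z$ with probability at most $(3R_{k-1}/R_k)^{20}$.

Next consider $\gamma_{\omega^j}(t)$. The time $t$ is later than the end of the child containing $j$, which leaves two possibilities.

- If $t$ lies in a late child, then $\gamma(t)$ is a fresh offset of radius $R_k$ plus an independent vector.
- Otherwise $t$ lies in a transit of $\rho$ that follows a child, or after the last transit of the root. Then $\gamma(t)$ equals $(1-\alpha)u+\alpha u'$ plus an independent vector, with deterministic $\alpha\in[0,1]$. Here $u$ is the offset of the last transit of that child, and $u'$ is the offset of the transit of $\rho$. Both are fresh, and their radii are $R_{k-1}$ and $R_k$.

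In either case, some fresh offset of radius at least $R_{k-1}$ has coefficient at least $1/2$. The first event in (B.3) thus has probability at most $(2\sqrt{3T_k}/R_{k-1})^{20}$. So (ii) holds with

$$\Gamma=9T_0^2+9\sum_{k\ge1}T_k^3\left[\Big(\frac{3R_{k-1}}{R_k}\Big)^{20}+\Big(\frac{12T_k}{R_{k-1}^2}\Big)^{10}\right].$$

Put $b_k=30\beta^k$. By (B.1), the base-two logarithms of the two summands are at most

$$\big(3\beta-20(1-1/\beta)\big)b_k+O(k)=-\tfrac3{52}b_k+O(k)$$

and

$$\big(13\beta-20/\beta\big)b_k+O(k)=-\tfrac14b_k+O(k).$$

The series converges, so $\Gamma$ is an absolute constant. This is the step that dictates $m=20$.

**Condition (iii).** The endpoint $\gamma_{\omega^j}(T)$ is a fresh offset of radius $R_K$. By (B.2), the two solution sets meet with probability at most $(2\sqrt{3T}/R_K)^{20}\le3^{-10}$. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

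Let $M(a,b)=b-(b-a)_+^2/b$, with $M(a,\infty)=2a$. For $a\ge0$ and $b>0$,

$$a\wedge b\le M(a,b)\le2a\wedge b.\tag{C.1}$$

Note that $G=M(q,h)$. Define the *floor* of a room by $g_\rho(t)=4+2(t-s_\rho)$. The floor of its parent is $g_\rho+D_\rho$.

**Step 1: the local form of $h$.** By (L2), the rooms whose halos contain $x$ form a chain that starts at the root. Let $\rho$ be the last of them. Then $x$ lies inside all proper ancestors of $\rho$, so

$$h(x)=g_\rho(t)+M(r_\rho^2/2,D_\rho),\qquad\nabla h(x)=(2,0)+\mu\nu,\tag{C.2}$$

where $\nu=x-\operatorname{Proj}_\rho x$ and $0\le\mu\le2$. Since $t-s_\rho\ge-r_\rho$ and $r_\rho^2/2<D_\rho$,

$$h\ge4-2r_\rho+r_\rho^2/2\ge2\vee(r_\rho^2/4).\tag{C.3}$$

Rooms are convex, so $r_\rho^2/2$ is convex and 1-smooth. Almost everywhere in the halo, the Hessian of $M(r_\rho^2/2,D_\rho)$ is $\mu\nabla^2(r_\rho^2/2)-2\nu\nu^\top/D_\rho$, which has norm at most 4. The gradient of this term vanishes outside $\rho^+\setminus\rho$, and these sets are disjoint for different rooms. So $h$ is 4-smooth. As $h\ge0$, it follows that $\|\nabla h\|^2\le8h$.

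**Step 2: part (b).** We first show that, for every room $\rho$ and every $x$,

$$h(x)\le g_\rho(t)+r_\rho(x)^2.\tag{C.4}$$

This is clear for the root. Let $\rho$ have parent $\pi$. If $x\in\rho^+$, then $h\le g_\rho+M(r_\rho^2/2,D_\rho)$, and (C.1) applies. If $x\notin\rho^+$, then $r_\pi\le r_\rho-w_\rho$ because $\rho^+\subseteq\pi$. By induction,
$$h\le g_\rho+D_\rho+(r_\rho-w_\rho)^2\le g_\rho+r_\rho^2.$$

Condition (L3) implies $T_\rho\ge48$. Hence $g_\rho(t)\le3T_\rho$ for $t\le\bar s_\rho\wedge T$, which proves the first claim of (b).

Now let $s+2R\le t\le\bar s$ and $q<h$. Here $r_\rho=(\|y-o\|-2R)_+\le\|y-\gamma(t)\|$, so (C.4) gives $(t-T)_+^2<g_\rho(t)$. If $t>T$, then $\rho$ is the root and $t-T<1+\sqrt{5+2T}$. So $g_\rho(t)\le3T_\rho$ in this case too.

If $r_\rho>0$, then (L1) and (L3) give
$$q\ge(r_\rho+R/2)^2\ge r_\rho^2+3T_\rho\ge h,$$
a contradiction. So $x\in\rho$ and $h\le3T_\rho$.

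**Step 3: part (a).** Put $\theta=(1-q/h)_+$. Then

$$\nabla G=2\theta\nabla q+(1-\theta)^2\nabla h,\tag{C.5}$$

which is locally Lipschitz and equals $\nabla h$ outside the valley. Almost everywhere in the valley,

$$\nabla^2G=2\theta\nabla^2q+(1-\theta)^2\nabla^2h-\frac2h\big(\nabla q-(1-\theta)\nabla h\big)^{\otimes2}.$$

In the valley, $\|\nabla q\|^2\le12q\le12h$. By (L4) and part (b), we also have there
$$\|\nabla^2q\|\le6+2\|\gamma''\|\,\|y-\gamma\|\le6+2\sqrt3.$$
Thus $G$ is $C$-smooth.

By (C.1), $0\le q\wedge h\le G\le h$. Since $q(0)=0$, we have $H(0)=0$. For $t\le T$, we have $H\ge-T$. For $t>T$, we have $q-t\ge-T-1/4$, and $h\ge4+2t$ by (L2). So $H\ge-T-1$ everywhere.

**Step 4: two inequalities for $\nabla h$.** We claim that

$$\langle\nabla_yh,\,y-\gamma(t)\rangle\ge0\quad\text{everywhere},\tag{C.6}$$

$$\partial_th\ge2-3\|\nabla_yh\|\quad\text{wherever }q\ge h/2.\tag{C.7}$$

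Take $\rho$ and $\nu=(\nu_t,\nu_y)$ as in (C.2). The vector $\nu_y$ is a nonnegative multiple of $y-o$. If $t\le s+2R$, then $\gamma(t)=o$ by (L1), and (C.6) follows. If $t>s+2R$ and $\nu_y\ne0$, then $\|y-o\|>2R\ge\|\gamma(t)-o\|$, and (C.6) follows again.

For (C.7), suppose first that the projection of $x$ is not the tip $(s,o)$. Then $\nu$ is a nonnegative combination of the outer normals $(-1,e)$, $(0,e)$ and $(1,0)$, where $e$ is the radial unit vector. So $\nu_t\ge-\|\nu_y\|$.

If the projection is the tip, then $t\le s$, $\gamma(t)=o$ and $q=\|\nu_y\|^2$. By (C.3), $q\ge h/2$ gives $\|\nu_y\|^2\ge r_\rho^2/8$. Hence $\nu_t\ge-r_\rho\ge-3\|\nu_y\|$. In both cases, (C.7) follows from (C.2).

**Step 5: part (c).** By (C.5),

$$\nabla_yH=4\theta(y-\gamma)+(1-\theta)^2\nabla_yh,$$

$$\partial_tH=-1-4\theta\langle y-\gamma,\gamma'\rangle+4\theta(t-T)_++(1-\theta)^2\partial_th.$$

Suppose that $\|\nabla H\|\le1/10$. By (C.6), each of the two terms of $\nabla_yH$ has norm at most $1/10$. Assume for a contradiction that $t\le T$ or $\theta=0$.

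If $\theta>1/2$, then $t\le T$ and $q=\|y-\gamma\|^2\le1/400$. So $(1-\theta)^2\|\nabla h\|\le(q/h)^2\sqrt{8h}<1/10$. This gives $\partial_tH<-4/5$, a contradiction.

If $\theta\le1/2$, then $q\ge h/2\ge1$. Either $\theta=0$, or $t\le T$ and $\|y-\gamma\|\ge1$. In both cases $\theta\le1/40$. By (C.7),

$$\partial_tH\ge-1-\tfrac1{10}+2\big(\tfrac{39}{40}\big)^2-\tfrac3{10}>\tfrac12,$$

again a contradiction.

Thus $t>T$ and $q<h$. Part (b), applied to the root, gives $\|y-\gamma(T)\|^2\le3T$. ∎

### C.2 Proof of Lemma A.2

Put $\Lambda=1\vee\lambda^2\le n$. By averaging, we may assume that the algorithm is deterministic.

We give it two kinds of extra information. A remainder is marked as such, and the $\lceil n/8\rceil$-th read of a column reveals the entire column. We may assume that no known entry is read again. Give a revealing read the *weight* 2, and every other read the weight $45/\Lambda$. The total weight of a run is at most

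$$16Q/n+45Q/\Lambda\le61Q/\Lambda.\tag{C.8}$$

For finitely supported distributions, define the triangular discrimination
$$\mathrm{TD}(p,p')=\sum\frac{(p-p')^2}{p+p'}.$$
It is at most 2. By the Cauchy–Schwarz inequality, it is at least $2\,\mathrm{TV}(p,p')^2$, where TV is total variation distance.

**Step 1: one read.** Fix two parameters and a history that has positive probability under both. Let $v,v'$ be the two means of the column read next, and let $p,p'$ be the two laws of the answer. If $v=v'$, then $p=p'$. We claim that if $|v|,|v'|\le A$ with $A\ge1$, then

$$\mathrm{TD}(p,p')\le A^2\cdot(\text{weight of the read}).\tag{C.9}$$

This follows from $\mathrm{TD}\le2$ if the read is revealing, if $\lambda\le1$, or if $|v|\vee|v'|\ge\lambda/2$.

In the remaining case, both columns are shuffled signs with a remainder, and at most $n/8-1$ entries have been read. The answer is uniform among the unread entries. Each sign initially occurs at least $n/4-1$ times, so it has probability at least $1/8$ under both laws. Its two probabilities differ by at most

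$$\frac{nA/\lambda+1}{7n/8}\le\frac{16A}{7\lambda}.$$

The two signs therefore contribute at most $42A^2/\lambda^2$ to $\mathrm{TD}$. The remainders contribute at most $16/(7n)\le3/\lambda^2$. This proves (C.9).

**Step 2: a chain rule.** For $a,b>0$ we have the identity

$$ap-bp'=\frac{a-b}{a+b}(ap+bp')+\frac{2ab}{a+b}(p-p').$$

Square it, divide by $ap+bp'$, and sum over the answers. The cross term vanishes because $\sum(p-p')=0$. This gives

$$\sum\frac{(ap-bp')^2}{ap+bp'}-\frac{(a-b)^2}{a+b}=\frac{4a^2b^2}{(a+b)^2}\sum\frac{(p-p')^2}{ap+bp'}\le4(a\wedge b)\,\mathrm{TD}(p,p').\tag{C.10}$$

If exactly one of $a,b$ is zero, the left side is zero.

Let $P_\omega$ be the law of the full transcript given $\omega$. For a partial history $\tau$, let $P_\omega(\tau)$ be its probability, $z_\tau$ the column read next, and $W_\tau$ the weight of that read. Apply (C.10) at every $\tau$, with $a=P_\omega(\tau)$ and $b=P_{\omega^j}(\tau)$, and sum. The left sides telescope. By (C.9) and hypothesis (i),

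$$\mathrm{TD}(P_\omega,P_{\omega^j})\le4\sum_\tau W_\tau A_j(z_\tau)^2\Big[P_\omega(\tau)\mathbf 1\{z_\tau\in E_j(\omega^j)\}+P_{\omega^j}(\tau)\mathbf 1\{z_\tau\in E_j(\omega)\}\Big].$$

The minimum in (C.10) allowed us to pair each set $E_j$ with the history probability of the *other* parameter.

By exchangeability, the two terms have the same expectation. Condition on $\omega$ in the first term, sum over $j$, and use hypothesis (ii) and (C.8):

$$\sum_j\mathbb E\,\mathrm{TD}(P_\omega,P_{\omega^j})\le8\Gamma\,\mathbb E\sum_\tau P_\omega(\tau)W_\tau\le488\,\Gamma Q/\Lambda.\tag{C.11}$$

**Step 3: success separates every pair.** When $\mathcal S(\omega)$ and $\mathcal S(\omega^j)$ are disjoint, the two conditional success probabilities add up to at most $1+\mathrm{TV}(P_\omega,P_{\omega^j})$. Their sum has expectation at least $4/3$. Hypothesis (iii) therefore gives
$$\mathbb E\,\mathrm{TV}(P_\omega,P_{\omega^j})\ge\tfrac13-\tfrac1{100}.$$
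By Jensen's inequality, $\mathbb E\,\mathrm{TD}(P_\omega,P_{\omega^j})\ge1/5$ for every $j$. With (C.11), we obtain $J/5\le488\,\Gamma Q/\Lambda$, and the lemma follows. ∎
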